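# Tangent Feature Maps and the Rank of Factorization Machines for Itemset Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model on $D$ random kernel features of an itemset kernel is a factorization machine (FM) of rank $D$ that can be trained by convex optimization. To approximate every kernel machine, however, it may need $D$ of the order of the statistical dimension $s$ of the data. We determine how small the rank can be. For every family $\mathcal S$ of itemsets of bounded size, the rank needed in the worst case over data distributions equals a combinatorial density $\rho_{\mathcal S}(s)$, up to factors polylogarithmic in $s$ and independent of the input dimension. The lower bound holds for FMs with arbitrary factors. The upper bound is attained by linear models on a feature map built from the second moments of the itemset monomials, without labels. When the monomials are uncorrelated, we also give a distribution-specific bound that is linear in the itemset size, and we compare it with the best FMs for the same distribution.

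## 1 Introduction

Kernel methods and factorization machines (FMs) build predictors from the same functions. For a family of itemsets $\mathcal S\subseteq 2^{[d]}$, both use models of the form

$$
x\mapsto\sum_{l=1}^k\alpha_lK_{\mathcal S}(p_l,x),\qquad K_{\mathcal S}(p,x)=\sum_{V\in\mathcal S}\prod_{j\in V}p_jx_j. \tag{1}
$$

A kernel method takes the vectors $p_l$ to be the training points. Its optimization problem is convex, but $k$ is large. An FM learns the vectors $p_l$. Its rank $k$ is small, but its optimization problem is non-convex.

Atarashi, Maji, and Oyama (2019) proposed a third option, the random kernel (RK) feature map, in which the $p_l$ are random sign vectors. Training is again convex. They observed that the resulting models are FMs and left the theoretical use of this observation to future work. Their experiments suggest that convexity has a price, since 1,248 random features were used to reach the accuracy of FMs of rank 30.

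This raises two questions. What rank does an FM need in order to replace the kernel method? Can that rank be reached by training a linear model?

**Our contributions.** We answer both questions for every family whose itemsets have size at most a fixed $m$. Let $\mathcal S[J]=\{V\in\mathcal S:V\subseteq J\}$, and define the *density*

$$
\rho_{\mathcal S}(s)=\max\Big\{1,\ \max_{\emptyset\ne J\subseteq[d]}\frac{\min(s,|\mathcal S[J]|)}{|J|}\Big\}. \tag{2}
$$

- Given the second moments of the monomials under any distribution of statistical dimension at most $s$, we construct a feature map whose linear models approximate all kernel machines. Each of these linear models is an FM of rank $O_m(\rho_{\mathcal S}(s)\log^{4m-2}s)$ (Theorem 1).
- For every $\mathcal S$ and $s$, some such distribution forces rank $\Omega_m(\rho_{\mathcal S}(s))$, however the factors are chosen (Theorem 3). In the worst case, non-convex training therefore saves at most a polylogarithmic factor.
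- For uncorrelated monomials, we bound the rank by the *density* of the ridge leverage scores, whose *sum* is the statistical dimension (Theorem 2). This bound is linear in $m$ and can be compared with the best FMs for the given distribution (Corollary 2).

These results concern rank, which is the number of kernel evaluations per prediction. They do not reduce the number of real parameters. They also concern all kernel machines of a given norm, and one particular target may have a much smaller FM.

## 2 Background and Related Work

### 2.1 Itemset Kernels

Throughout, all itemsets have size at most $m$, where $m\ge2$, and logarithms are to base 2. Write $x^V=\prod_{j\in V}x_j$ and $\phi(x)=(x^V)_{V\in\mathcal S}$, so that $K_{\mathcal S}(p,x)=\langle\phi(p),\phi(x)\rangle$. The family $\binom{[d]}m$ gives the ANOVA kernel, and $2^{[d]}$ gives the all-subsets kernel. A *kernel machine* is a function $f_w=\langle w,\phi(\cdot)\rangle$. Its kernel norm is $\|w\|$.

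Let $\mu$ be a distribution on $\mathbb R^d$ for which $C=\mathbb E_\mu[\phi(x)\phi(x)^\top]$ is finite. It may be the empirical distribution of a training set. For $\lambda>0$, put

$$
P=C(C+\lambda I)^{-1},\qquad s_\lambda=\operatorname{tr}P .
$$

The number $s_\lambda$ is the *statistical dimension*. For a positive semidefinite (PSD) matrix $Q$, write $\|w\|_Q^2=w^\top Qw$.

**Definition 1.** A class of functions $\mathcal F$ *matches* the kernel at $(\mu,\lambda)$ if

$$
\inf_{g\in\mathcal F}\ \mathbb E_\mu\big(f_w(x)-g(x)\big)^2\le\lambda\|w\|^2\quad\text{for all }w\in\mathbb R^{\mathcal S}. \tag{3}
$$

The right-hand side is the usual bound on the squared bias of kernel ridge regression.

### 2.2 Factorization Machines

We call (1), with arbitrary real $\alpha_l$ and $p_l$, an *FM of rank $k$*. This covers the interaction terms of FMs (Rendle 2010), and those of higher-order FMs and the all-subsets model (Blondel et al. 2016). Let $k_{\rm FM}(\mu,\lambda)$ be the least $k\ge1$ for which FMs of rank $k$ match the kernel.

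Shortening a kernel expansion by moving its centers goes back to Burges (1996). Yang and Gittens (2015) found experimentally that a few learned polynomial features can replace many random ones. At order two, there are convex formulations based on the nuclear norm (Blondel, Fujino, and Ueda 2015). Also at order two, a feasible system of $s$ linear equations on a PSD matrix has a solution of rank $O(\sqrt s)$ (Barvinok 1995; Pataki 1998), and cores of a graph bound the rank needed to fit entries on its edges (Gross and Sullivant 2018). The growth of $|\mathcal S[J]|$ with $|J|$ underlies the combinatorial dimension of Blei (2001).

### 2.3 Random Feature Maps

Leverage score sampling approximates a kernel with roughly $s_\lambda$ random features or Nyström centers (Bach 2017; Avron et al. 2017; Musco and Musco 2017). For models that are linear in a fixed set of features, this is optimal in the worst case up to logarithms. Indeed, by the Eckart–Young theorem, a linear space satisfying (3) has dimension at least the number of eigenvalues of $C$ above $\lambda$. The RK and Nyström maps spend one unit of rank on each dimension.

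We obtain many dimensions per unit of rank by using derivatives, as the neural tangent kernel does (Jacot, Gabriel, and Hongler 2018). The closest results of this kind save a factor of about $d$ in the width of a network when the inputs are well spread in $\mathbb R^d$ (Daniely 2020; Montanari and Zhong 2022). Theorem 1 needs no such assumption, and its saving is determined by $\mathcal S$.

## 3 Tangent Feature Map for the Itemset Kernel

Given *anchors* $p_1,\dots,p_k\in\mathbb R^d$, define the *tangent feature map*

$$
Z(x)=\big(K_{\mathcal S}(p_l,x),\ \nabla_pK_{\mathcal S}(p_l,x)\big)_{l=1}^k\in\mathbb R^{k(d+1)} .
$$

Its linear models are the functions $f_g$ with $g\in\sum_l\mathcal T(p_l)$, where

$$
\mathcal T(p)=\operatorname{span}\{\phi(p),\partial_1\phi(p),\dots,\partial_d\phi(p)\}
$$

is the *tangent space* at $p$.

**Proposition 1.** *Every linear model on $Z$ is an FM of rank $(m+1)k$. It is also a limit of FMs of rank $2k$.*

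*Proof.* An element of $\mathcal T(p)$ has the form $a\psi(0)+\psi'(0)$, where $\psi(t)=\phi(p+tv)$. Since $\psi$ has degree at most $m$, this is a linear combination of $\psi(0),\dots,\psi(m)$. It is also the limit of $a\psi(0)+(\psi(t)-\psi(0))/t$ as $t\to0$. ∎

Let $k_{\rm tan}(\mu,\lambda)$ be the least positive number of anchors whose linear models match the kernel. Proposition 1 gives $k_{\rm FM}\le2k_{\rm tan}$. We find anchors using the following kind of procedure.

**Definition 2.** An *$(R,\Lambda)$-sampler for $P$* receives vectors $w_1,\dots,w_N\in\mathbb R^{\mathcal S}$. It returns at most $R$ random anchors, and vectors $\hat w_1,\dots,\hat w_N$ in the sum of their tangent spaces, such that

$$
\mathbb E\hat w_n=w_n\quad\text{and}\quad\mathbb E\sum_n\|\hat w_n-w_n\|_P^2\le\Lambda\sum_n\|w_n\|^2 .
$$

All $N$ vectors must share the same $R$ anchors. This requirement is what allows us to build one linear space for all targets.

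For a subspace $L\subseteq\mathbb R^{\mathcal S}$, let $E_L$ be the PSD matrix with $w^\top E_Lw=\min_{g\in L}\|w-g\|_P^2$. Algorithm 1 repeatedly applies a sampler to the directions in which this error is still large.

> **Algorithm 1: Tangent Feature Map**
>
> **Input:** $P$, an integer $s\ge\max(2,s_\lambda)$, and an $(R,\Lambda)$-sampler for $P$ with $\Lambda\ge1$.
>
> Set $T=\lceil\log 8s\rceil$, $\varepsilon=1/(8T)$, and $L=\{0\}$. For $i=0,\dots,T-1$:
>
> 1. Let $w_1,\dots,w_N$ be an orthonormal basis for the span of the eigenvectors of $E_L$ with eigenvalue above $1/8+i\varepsilon$.
> 2. Run the sampler on these vectors $\lceil4\Lambda/\varepsilon\rceil$ times independently. Let $L'$ be the sum of $L$ and all the tangent spaces obtained.
> 3. If $\sum_nw_n^\top E_{L'}w_n\le\varepsilon N/2$, keep these anchors and set $L=L'$. Otherwise, discard them and return to step 2.
>
> **Output:** the tangent feature map of the anchors kept.

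**Lemma 1.** *Algorithm 1 outputs $O(R\Lambda\log^2s)$ anchors whose linear models match the kernel at $(\mu,\lambda)$. Each test in step 3 succeeds with probability at least $1/2$.*

The next lemma is our main technical result. Here and below, $c_m$ denotes a constant that depends only on $m$. Proofs not given in the text are in the appendices.

**Lemma 2.** *Let $s\ge2$ be an integer, and let $0\preceq P\preceq I$ have trace at most $s$. There is an $(R,\Lambda)$-sampler for $P$ with*

$$
R=c_m\log^{m-1}s,\qquad\Lambda=c_m\,\rho_{\mathcal S}(s)\log^{3m-3}s .
$$

The difficulty is that $P$ can be any rotation of its spectrum, while $\rho_{\mathcal S}$ describes only coordinate subsets. We split the inputs into pieces whose flattenings are all controlled at once, and we round each piece recursively. The resulting covariance is bounded by a sum of terms of two kinds of size: each has bounded spectral norm, and its diagonal is dominated by the inclusion probabilities of a random set of items. These two bounds produce the two terms of the minimum in (2).

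Combining Lemmas 1 and 2 gives the upper bound.

**Theorem 1.** *Let $\mathcal S$ be any family of itemsets of size at most $m$. Let $\mu$ be any distribution with finite $C$, let $\lambda>0$, and let $s\ge\max(2,s_\lambda)$ be an integer. Then*

$$
k_{\rm tan}(\mu,\lambda)\le c_m\,\rho_{\mathcal S}(s)\log^{4m-2}s .
$$

*For fixed $m$, the anchors can be computed from $\mathcal S$, $C$, and $\lambda$ in expected time polynomial in $d$ and $s$, using exact real arithmetic and singular value decompositions.*

The overhead depends neither on $d$ nor on the scale or conditioning of the data. Table 1 gives examples. Each entry follows from a bound on $|\mathcal S[J]|$ for $|J|=t$. In the last row, the graph may have arbitrarily large degree, and a polylogarithmic number of anchors still suffices for every distribution.

| Family $\mathcal S$ | Itemsets within $t$ items | $\rho_{\mathcal S}(s)$ |
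|---|---|---|
| Any family | at most $(2t)^m$ | at most $2s^{1-1/m}$ |
| ANOVA, with $s\le\binom dm$ | $\binom tm$ | $\Theta_m(s^{1-1/m})$ |
| Any two itemsets share at most one item | $O(t^2)$ | $O(s^{1/2})$ |
| Edges of a graph without 4-cycles | $O(t^{3/2})$ | $O(s^{1/3})$ |
| Edges of a graph of girth at least $2\log s$ | $O(t)$ for $t\le s$ | $O(1)$ |

*Table 1: Densities of some itemset families.*

On a training set, matching gives a spectral approximation of the kind studied by Avron et al. (2017).

**Corollary 1.** *Let $\mu$ be the empirical distribution of $x_1,\dots,x_n$, with kernel matrix $K$. Some linear transformation of the feature map in Theorem 1, computed without labels, has a Gram matrix $\tilde K$ satisfying*

$$
\tfrac13(K+n\lambda I)\preceq\tilde K+n\lambda I\preceq3(K+n\lambda I).
$$

*Suppose the labels are $f_w(x_i)$ plus independent centered noise of variance at most $\sigma^2$. Then ridge regression on these features estimates $f_w$ on the points $x_i$ with expected mean squared error at most $3\lambda\|w\|^2+\sigma^2s_\lambda/n$. Its output is an FM of rank $O_m(\rho_{\mathcal S}(s)\log^{4m-2}s)$.*

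## 4 Tangent Feature Map for Uncorrelated Monomials

Theorem 1 is intended for fixed $m$, and it sees the distribution only through $s_\lambda$. Both restrictions can be relaxed when $C$ is diagonal. This holds in each of the following cases:

- The features are independent and centered.
- The distribution is invariant under sign changes of individual features.
- The kernel is the ANOVA kernel and the inputs have at most $m$ nonzero entries, as in matrix and tensor completion with arbitrary sampling probabilities.

Write $\mu_V=\mathbb E_\mu(x^V)^2$. The ridge leverage score of the itemset $V$ is $\tau_V=\mu_V/(\mu_V+\lambda)$, and $s_\lambda=\sum_V\tau_V$. Define the *leverage density*

$$
\rho(\mu,\lambda)=\max\Big\{1,\ \max_{J\neq\emptyset}\frac1{|J|}\sum_{V\in\mathcal S[J]}\tau_V\Big\}.
$$

**Theorem 2.** *If $C$ is diagonal and $s\ge\max(2,s_\lambda)$ is an integer, then*

$$
k_{\rm tan}(\mu,\lambda)=O\big(m\,\rho(\mu,\lambda)\log^3s\big),
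$$

*with an absolute implied constant.*

The anchors here are random sign vectors, as in the RK map, but they are restricted to a nested sequence of item sets.

Anchors that work for a matrix $C$ also work for every smaller one, so the construction applies whenever $C$ has a diagonal upper bound. For example, if $\phi(x)$ always has at most $z$ nonzero entries, then $C\preceq z\operatorname{diag}(C)$. For binary data, this bound involves only the frequencies of the itemsets.

## 5 Relationship between FMs and the Tangent Feature Map

We now allow the factors to be chosen freely for each target. The following bound uses the standard method of counting sign patterns, which Khavari and Rabusseau (2021) applied to tensor models.

**Lemma 3.** *If $C$ is diagonal, then for every nonempty $J\subseteq[d]$,*

$$
|\{V\in\mathcal S[J]:\mu_V\ge16\lambda\}|=O\big(|J|\,k_{\rm FM}(\mu,\lambda)\log m\big).
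$$

**Theorem 3.** *For every family $\mathcal S$ of itemsets of size at most $m$ and every integer $s\ge2$,*

$$
\frac{\rho_{\mathcal S}(s)}{c_m}\ \le\ \sup k_{\rm FM}(\mu,\lambda)\ \le\ 2\sup k_{\rm tan}(\mu,\lambda)\ \le\ c_m\,\rho_{\mathcal S}(s)\log^{4m-2}s,
$$

*where the suprema are over all $(\mu,\lambda)$ with $s_\lambda\le s$. The lower bound already holds for inputs in $\{0,\pm1\}^d$ with at most $m$ nonzero entries.*

The same construction shows that the RK and Nyström maps need at least $\lfloor\min(s,|\mathcal S|)/2^m\rfloor$ features in the worst case. Adding gradients at suitable anchors closes the gap between these maps and fully trained FMs, up to logarithms, for every family.

For uncorrelated monomials, the comparison can be made one distribution at a time.

**Corollary 2.** *Under the assumptions of Theorem 2,*

$$
k_{\rm tan}(\mu,\lambda)=O(m\log m\,\log^3s)\sum_{i\ge0}2^{-i}\,k_{\rm FM}(\mu,2^{-i}\lambda).
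$$

In particular, suppose that $k_{\rm FM}(\mu,\lambda')\le A(\lambda')^{-\gamma}$ for all $\lambda'\le\lambda$ and some fixed $\gamma<1$. Then linear models on the tangent feature map attain the same rate, up to a factor $O(m\log m\log^3s)$.

Two aspects of our setting cannot be dropped. First, the anchors in Theorem 2 must depend on the data.

**Proposition 2.** *Let $\mathcal S$ be the edge set of the complete bipartite graph on $n+n$ items. For every random choice of $1\le k\le\sqrt n/100$ anchors, there is a pair $(\mu,\lambda)$ at which their linear models fail to match the kernel with probability at least $1/2$. This pair has diagonal $C$, $s_\lambda\le4n$, and $\rho(\mu,\lambda)\le3$.*

Second, Theorem 1 uses the fact that all itemsets have the same weight in the kernel.

**Proposition 3.** *For every $n$, there is a kernel $\sum_Vc_Vx^Vy^V$ of order two, with weights $c_V\in\{1,1/n\}$, and a pair $(\mu,\lambda)$ with $s_\lambda\le4n$, such that expansions of the form (1) in this kernel need $k\ge n/2$ to match it.*

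## 6 Conclusion

For itemsets of bounded size, the worst-case rank that an FM needs in order to match its kernel is the density $\rho_{\mathcal S}(s)$, up to polylogarithmic factors. A linear model on a feature map built without labels attains this rank. For uncorrelated monomials, we obtained a distribution-specific bound with linear dependence on the order.

Two questions remain open. One is whether the dependence on $m$ can be made polynomial for arbitrary distributions. The other is whether the population guarantee can be obtained from a number of unlabeled examples independent of $d$, since our construction takes $C$ as an input.

## Appendix A: Proofs of Lemma 1 and Corollary 1

**Proof of Lemma 1.** The average of the estimates of $w_n$ produced in step 2 lies in $L'$. By unbiasedness and independence,

$$
\mathbb E\sum_nw_n^\top E_{L'}w_n\le\frac{\Lambda N}{\lceil4\Lambda/\varepsilon\rceil}\le\frac{\varepsilon N}4 .
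$$

Markov's inequality gives the success probability. The number of anchors kept is at most $TR\lceil32T\Lambda\rceil=O(R\Lambda\log^2s)$.

Let $\gamma_i=1/8+i\varepsilon$, and let $N_i$ be the number of eigenvalues of $E_L$ above $\gamma_i$ after $i$ rounds. Since $E_{\{0\}}=P$, we have $N_0<8s$.

Let $F$ be the span of the $w_n$ in round $i$. By the test in step 3, the form $E_{L'}$ is at most $\varepsilon$ on unit vectors in a subspace $F'\subseteq F$ of codimension at most $N_i/2$ in $F$. It is at most $\gamma_i$ on unit vectors in $F^\perp$, because $E_{L'}\preceq E_L$. For $u\in F'$ and $v\in F^\perp$, therefore,

$$
\|u+v\|_{E_{L'}}\le\sqrt\varepsilon\|u\|+\sqrt{\gamma_i}\|v\|\le\sqrt{\gamma_{i+1}}\,\|u+v\| .
$$

The min-max principle gives $N_{i+1}\le N_i/2$. Hence $N_T=0$, and the final space satisfies $E_L\preceq I/4$.

Now fix $w$ and put $r_0=w$. Given $r_i$, choose $g_i\in L$ such that $e_i=r_i-g_i$ satisfies $\|e_i\|_P\le\|r_i\|/2$, and put $r_{i+1}=Pe_i$. Since $P^2\preceq P$, induction gives $\|r_{i+1}\|\le\|e_i\|_P\le2^{-i-1}\|w\|$. Moreover,

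$$
w-\sum_{i<n}g_i=r_n+\sum_{i<n}(I-P)e_i,\qquad(I-P)C(I-P)\preceq\lambda P .
$$

Letting $n\to\infty$, we obtain $\inf_{g\in L}\|w-g\|_C\le\sqrt\lambda\sum_i\|e_i\|_P\le\sqrt\lambda\|w\|$. This is (3). ∎

**Proof of Corollary 1.** Let $\Phi$ have rows $\phi(x_i)^\top$, and let $\Pi$ be the orthogonal projection onto $\Phi L$. Choose a matrix $B$ with columns in $L$ such that $\Phi B=\Pi\Phi$. The features $B^\top\phi(x)$ are linear combinations of tangent features, and their Gram matrix is $\tilde K=\Pi K\Pi$.

By (3), the spectral norm of $\Phi-\Pi\Phi$ is at most $\sqrt{n\lambda}$. Hence $K\preceq2\tilde K+2n\lambda I$ and $\tilde K\preceq2K+2n\lambda I$, which proves the first claim.

With $f=\Phi w$, the squared bias of ridge regression is at most

$$
\lambda f^\top(\tilde K+n\lambda I)^{-1}f\le3\lambda f^\top(K+n\lambda I)^{-1}f\le3\lambda\|w\|^2 .
$$

The variance is at most $(\sigma^2/n)\operatorname{tr}\big(\tilde K(\tilde K+n\lambda I)^{-1}\big)$. This is at most $\sigma^2s_\lambda/n$, because the ordered eigenvalues of $\Pi K\Pi$ are at most those of $K$. Proposition 1 gives the rank. ∎

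## Appendix B: Proof of Lemma 2

In this appendix, $\ell=\log s\ge1$, and $c$ denotes constants that depend only on $m$ and may change from line to line. All sets of modes have size at most $m$. Matrix norms are spectral norms unless marked $F$ for Frobenius.

We use the noncommutative Khintchine inequality (Lust-Piquard 1986; Buchholz 2005). If $Z=\sum_iz_iA_i$, where the $z_i$ are independent uniform signs and the $A_i$ are real matrices, then for every integer $q\ge1$,

$$
\mathbb E\operatorname{tr}(ZZ^\top)^q\le(2q)^q\max\Big\{\operatorname{tr}\Big(\sum_iA_iA_i^\top\Big)^q,\ \operatorname{tr}\Big(\sum_iA_i^\top A_i\Big)^q\Big\}. \tag{4}
$$

Controlling random contractions through flattenings in this way goes back to Haagerup and Pisier (1993). Rounding across one cut is analogous to a construction of Vidal and Tarrach (1999). Inequality (5) below is an analogue of weak monotonicity of quantum entropy, for which Lin, Kim, and Hsieh (2023) give an operator form.

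### B.1 Decomposing a List of Tensors

For a nonempty set $M$ of modes, let $H_M=(\mathbb R^d)^{\otimes M}$. A *list on $M$* is a sequence $W=(W_1,\dots,W_N)$ in $H_M$. We regard it as a tensor with one extra index $n$ and with Euclidean norm $\|W\|$. A single tensor is a list of length one.

For $\emptyset\ne A\subseteq M$, let $W^A$ be the flattening whose rows are indexed by the modes in $A$. Its columns are indexed by the other modes and by $n$. Put

$$
G_A(W)=W^A(W^A)^\top,\qquad\|W\|_A=\|W^A\| .
$$

A *cut* is a nonempty proper subset of $M$. Let $\|W\|_*$ be the maximum of $\|W\|_A$ over all cuts, or zero if $|M|=1$. Note that $\|W\|_*\le\|W\|$.

**Lemma 4.** *Let $|M|\ge2$. Every nonzero list $W$ on $M$ is the sum of a remainder $W'$ and at most $c\ell$ nonzero pieces $U$. Each piece has a cut $A$ and a scale $\theta>0$, and the following hold.*

1. *$U^A$ has rank at most $s$, its nonzero singular values are at least $\theta$, and $\|U\|_*\le c\theta$.*
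2. *Summing over the pieces, $\sum\theta^2\le c\|W\|_*^2$ and $\sum\|U\|^2\le\|W\|^2$.*
3. *$\|W'\|_*^2\le c\min(\|W\|_*^2,\|W\|^2/s)$.*

*Proof.* We first study one truncation. Let $W=\sum_i\sigma_ia_i\otimes b_i$ be the singular value decomposition at a cut $A$. Let $U$ consist of the terms with $\sigma_i>\tau$, and let $B$ be any cut.

Suppose $A$ and $B$ are nested or disjoint. The list $U$ is obtained from $W$ by an orthogonal projection acting on the modes in $A$. It is also obtained by one acting on all the other indices. One of these two projections acts only on the rows, or only on the columns, of $W^B$. Hence $\|U\|_B$ and $\|W-U\|_B$ are both at most $\|W\|_B$.

Otherwise, $A\cap B$, $A\setminus B$, and $B\setminus A$ are all nonempty. Reshape $a_i$ as a matrix $\alpha_i$ with row modes $A\cap B$, and $b_i$ as a matrix $\beta_i$ with row modes $B\setminus A$. Then

$$
U^B=\sum_{\sigma_i>\tau}(I\otimes\sqrt{\sigma_i}\beta_i)(\sqrt{\sigma_i}\alpha_i\otimes I).
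$$

Orthonormality gives $\sum_i\sigma_i^2\beta_i\beta_i^\top=G_{B\setminus A}(W)$ and $\sum_i\sigma_i^2\alpha_i^\top\alpha_i=G_{A\setminus B}(W)$. Apply the inequality $\|\sum X_iY_i\|^2\le\|\sum X_iX_i^\top\|\,\|\sum Y_i^\top Y_i\|$, and use $\sigma_i\le\sigma_i^2/\tau$ for the terms of $U$. This yields

$$
\|U\|_B\le\frac{\|W\|_{A\setminus B}\,\|W\|_{B\setminus A}}\tau . \tag{5}
$$

Put $\kappa=2^{m+3}$, and call a list *$\theta$-bounded* if its norm at every cut $B$ is at most $\theta\kappa^{|B|}$. A *sweep at scale $\theta$* starts from a $\theta$-bounded list and visits each cut $A$ once. At $A$, it removes from the current list the part with singular values above $\tau=\theta\kappa^{|A|}/4$.

As long as the current list is $2\theta$-bounded, the right-hand side of (5) is at most

$$
16\,\theta\kappa^{|B|-2|A\cap B|}\le2^{-m-2}\,\theta\kappa^{|B|}.
$$

There are fewer than $2^m$ cuts. By induction over the steps of the sweep, the increases of the norm at $B$ total at most $\theta\kappa^{|B|}/4$, so the list stays $2\theta$-bounded.

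Just after $B$ is visited, the norm at $B$ is at most $\theta\kappa^{|B|}/4$. The list is therefore $\theta/2$-bounded at the end of the sweep. Every removed piece is $2\theta$-bounded, and its nonzero singular values at its own cut exceed $\tau\ge\theta$.

Start with $\theta=\|W\|_*$. While $\theta^2>\|W\|^2/s$, perform a sweep and halve $\theta$. Here $W$ denotes the original list. There are at most $\ell/2+1$ sweeps, and the list that remains satisfies item 3.

Each truncation is an orthogonal splitting, so $\sum\|U\|^2\le\|W\|^2$. Each piece has rank at most $\|U\|^2/\theta^2\le s$ at its cut. Finally, the scales decrease geometrically, with fewer than $2^m$ pieces at each scale, which bounds $\sum\theta^2$. ∎

### B.2 Local Covariance Matrices

For real $t\ge1$, call a PSD matrix $\Sigma$ on $H_M$ *$t$-local* if both of the following hold:

- $\Sigma\preceq I$.
- If $t<s$, there is a random set $J\subseteq[d]$ with $|J|\le t$ such that $\Sigma_{ee}\le\Pr[e\in J^M]$ for every $e\in[d]^M$.

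The $t$-local matrices form a convex set that grows with $t$ and is constant for $t\ge s$.

Let $\mathcal D(u,v)$ be the set of PSD matrices that are bounded above by a finite sum $\sum_i\beta_i\Sigma_i$, where each $\Sigma_i$ is $t_i$-local and

$$
\beta_i\ge0,\qquad\sum_i\beta_i\le u,\qquad\sum_i\beta_it_i\le v .
$$

The parameters add under sums and scale under nonnegative multiples, so $\mathcal D(u,v)$ is convex. Every member is at most $uI$. Conversely, every PSD matrix that is at most $uI$ belongs to $\mathcal D(u,us)$.

**Lemma 5.** *Let $r\ge1$ and $h>0$.*

1. *If $\Sigma\in\mathcal D(u,v)$ and $\Sigma'\in\mathcal D(u',v')$, then $\Sigma\otimes\Sigma'\in\mathcal D(uu',uv'+u'v)$.*
2. *If $0\preceq\Gamma\preceq hI$ and $\operatorname{tr}\Gamma\le hr$, then $\Gamma\in\mathcal D(h,2mhr)$.*
3. *Let $\Gamma$ and $\Sigma$ be random PSD matrices, possibly dependent, that take finitely many values. Suppose $\mathbb E\Gamma\preceq hI$. Suppose also that in every outcome $\max_e\Gamma_{ee}\le h$, $\operatorname{tr}\Gamma\le hr$, and $\Sigma\in\mathcal D(u,v)$. Then*

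$$
\mathbb E[\Gamma\otimes\Sigma]\in\mathcal D\big(c\ell hu,\ c\ell h(v+ru)\big).
$$

*Proof.* The tensor product of a $t$-local matrix and a $t'$-local matrix is $(t+t')$-local: take the union of independent copies of the two random sets. This proves item 1.

Numbers in $[0,1]$ with sum at most $r$ are the inclusion probabilities of a random set of size at most $\lceil r\rceil$. To see this, lay intervals of these lengths end to end and select those that meet a uniformly shifted copy of $\mathbb Z$. Apply this to the numbers $\Gamma_{ee}/h$, and collect all items that occur in the selected tuples. We obtain a random set $J$ with

$$
|J|\le2mr,\qquad\Gamma_{ee}/h\le\Pr[e\in J^M]. \tag{6}
$$

This proves item 2.

For item 3, take a representation of $\Sigma$ in each outcome. Replace each $t_i$ by $\min(t_i,s)$, round it up to a power of two, and merge terms with equal values. This gives

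$$
\Sigma\preceq\sum_t\min(u,2v/t)\,\Sigma_t ,
$$

where $t$ runs over at most $3\ell$ powers of two and $\Sigma_t$ is a random $t$-local matrix. The coefficients are now deterministic.

The matrix $h^{-1}\mathbb E[\Gamma\otimes\Sigma_t]$ is at most $h^{-1}\mathbb E\Gamma\otimes I\preceq I$. Applying (6) in each outcome and taking a union of sets, as in item 1, shows that it is $(t+2mr)$-local. Summing over $t$ proves the claim. ∎

### B.3 Rounding a List of Tensors

A *slot* is a subspace of $H_M$ of the form

$$
\{p_1\otimes\dots\otimes v\otimes\dots\otimes p_{|M|}:v\in\mathbb R^d\},
$$

with one free mode and fixed vectors in the others. The *covariance* of a random list $\hat W$ is $\sum_n\operatorname{Cov}(\hat W_n)$.

**Lemma 6.** *There is a constant $c_1\ge1$, depending only on $m$, with the following property. Put $R_j=(c_1\ell)^{j-1}$ and $\Lambda_j=(c_1\ell^3)^{j-1}$. For every list $W$ on $j\le m$ modes, there is a finitely valued random list $\hat W$ with mean $W$ such that:*

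- *in each outcome, all members of $\hat W$ lie in one sum of at most $R_j$ slots;*
- *the covariance of $\hat W$ belongs to $\mathcal D(\Lambda_j\|W\|_*^2,\ \Lambda_j\|W\|^2)$.*

*Proof.* We use induction on $j$. If $j=1$ or $W=0$, take $\hat W=W$. Otherwise, apply Lemma 4 and round the remainder and the pieces independently. The constants $c$ below do not depend on $c_1$.

**The remainder.** Fix a mode $a$, and draw an independent uniform sign vector $z_b\in\{\pm1\}^d$ for every other mode $b$. Obtain $\hat W'_n$ by applying $z_bz_b^\top$ to each mode $b\ne a$ of $W'_n$. This estimate is unbiased and lies in one slot.

Write $z_bz_b^\top=I+N_b$ and $N_B=\bigotimes_{b\in B}N_b$. For every matrix $Q$,

$$
\mathbb E\langle N_b,Q\rangle^2=\sum_{i<i'}(Q_{ii'}+Q_{i'i})^2\le2\|Q\|_F^2 . \tag{7}
$$

Second-moment matrices multiply under independent tensor products, so $\mathbb E\langle N_B,Q\rangle^2\le2^{|B|}\|Q\|_F^2$. Terms with different $B$ are uncorrelated. For every $F\in H_M$, it follows that

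$$
\sum_n\operatorname{Var}\langle F,\hat W_n'\rangle
\le\sum_{\emptyset\ne B\subseteq M\setminus\{a\}}2^{|B|}\sum_n\big\|F^B\big((W_n')^B\big)^\top\big\|_F^2 .
$$

The inner sum equals $\operatorname{tr}\big(F^BG_{M\setminus B}(W')(F^B)^\top\big)$. Since $M\setminus B$ is a cut, this is at most $\|W'\|_*^2\|F\|^2$. The covariance is thus at most $3^{j-1}\|W'\|_*^2I$. By item 3 of Lemma 4, it belongs to $\mathcal D(c\|W\|_*^2,c\|W\|^2)$.

**Rounding a piece.** Rescale a piece so that $\theta=1$. Let $A$ be its cut, let $B=M\setminus A$, and write

$$
U=\sum_{i=1}^r\sigma_ia_i\otimes b_i,\qquad1\le r\le s,\quad1\le\sigma_i\le c,\quad\|U\|_*\le c .
$$

Here the $a_i$ are orthonormal tensors on $A$, and the $b_i$ are orthonormal lists on $B$. Draw independent uniform signs $z_i$ and put

$$
X=\sum_iz_ia_i,\qquad Y=\sum_iz_i\sigma_ib_i,\qquad\Gamma_X=XX^\top,\qquad\Gamma_Y=\sum_nY_nY_n^\top .
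$$

Then $\mathbb E[X\otimes Y]=U$, and

$$
\operatorname{tr}\Gamma_X=r,\qquad\operatorname{tr}\Gamma_Y\le cr,\qquad\mathbb E\Gamma_X\preceq I,\qquad\mathbb E\Gamma_Y=G_B(U)\preceq cI . \tag{8}
$$

Given the signs, round $X$ and $Y$ independently by the induction hypothesis. Call their conditional covariances $\Sigma_X$ and $\Sigma_Y$, and set $\hat U_n=\hat X\otimes\hat Y_n$. This estimate is unbiased. The tensor $\hat X$ is a sum of at most $R_{|A|}$ rank-one tensors, so all $\hat U_n$ lie in a sum of at most $R_{|A|}R_{|B|}$ slots.

By the law of total covariance, the covariance of $\hat U$ is

$$
\sum_n\operatorname{Cov}(X\otimes Y_n)+\mathbb E\big[\Gamma_X\otimes\Sigma_Y+\Sigma_X\otimes\Gamma_Y+\Sigma_X\otimes\Sigma_Y\big]. \tag{9}
$$

**A good event.** We claim that for a suitable $h=c\ell$, the following holds with probability at least $1-s^{-3}$: the numbers $\|X\|_*^2$ and $\|Y\|_*^2$, and all diagonal entries of $\Gamma_X$ and $\Gamma_Y$, are at most $h$.

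Each quantity in the following list is the squared norm of a series $Z=\sum_iz_iA_i$ with $\sum_i\|A_i\|_F^2\le cr$. We check that both variance matrices in (4) have norm at most $c$.

- For $\|X\|_{A'}^2$ with $\emptyset\ne A'\subsetneq A$, they are at most $G_{A'}(U)$ and $G_{A\setminus A'}(U)$, because $\sigma_i\ge1$.
- For $\|Y\|_{B'}^2$ with $\emptyset\ne B'\subsetneq B$, they are $G_{B'}(U)$ and $(U^{A\cup B'})^\top U^{A\cup B'}$. Both $B'$ and $A\cup B'$ are cuts of $M$.
- For $\max_e(\Gamma_Y)_{ee}$, take $Z$ to be block diagonal, with the rows of $Y^B$ as its blocks. Both variance matrices are block diagonal, and their blocks have traces $(\mathbb E\Gamma_Y)_{ee}\le c$. The same argument applies to $\Gamma_X$.

In each case, (4) gives $\mathbb E\|Z\|^{2q}\le(cq)^qr$, so $\Pr[\|Z\|^2>2cq]\le2^{-q}s$. There are at most $2^{m+1}$ series. Taking $q=\lceil4\ell\rceil+m+1$ proves the claim. We also take $h$ larger than the constants in (8).

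**The covariance of a piece.** Put $\Lambda'=\Lambda_{|A|}\Lambda_{|B|}\ge1$. We bound the parts of (9) in turn.

The calculation in (7), applied to the signs $z_i$, bounds the first term by $2\,\mathbb E\Gamma_X\otimes\mathbb E\Gamma_Y$. By (8) and items 1 and 2 of Lemma 5, this belongs to $\mathcal D(c,cr)$.

In every outcome, induction gives $\Sigma_X\preceq\Lambda_{|A|}rI$ and $\Sigma_Y\preceq c\Lambda_{|B|}rI$. The bracket in (9) is therefore at most $c\Lambda'r^2I$. Its contribution outside the good event is at most $c\Lambda's^{-1}I$, which belongs to $\mathcal D(c\Lambda',c\Lambda')$.

On the good event, induction gives

$$
\Sigma_X\in\mathcal D(\Lambda_{|A|}h,\Lambda_{|A|}r),\qquad\Sigma_Y\in\mathcal D(\Lambda_{|B|}h,c\Lambda_{|B|}r).
$$

Set all four random matrices in the bracket to zero outside this event. Item 1 of Lemma 5 and convexity handle $\Sigma_X\otimes\Sigma_Y$. Item 3 handles the two mixed terms, with its hypotheses supplied by (8) and the good event. Together, these three terms belong to $\mathcal D(c\ell^3\Lambda',c\ell^3\Lambda'r)$.

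Undo the rescaling and use $\theta^2r\le\|U\|^2$. The covariance of $\hat U$ belongs to

$$
\mathcal D\big(c\ell^3\Lambda'\theta^2,\ c\ell^3\Lambda'\|U\|^2\big),\qquad\Lambda'=(c_1\ell^3)^{j-2}.
$$

**Summation.** Add the covariances of the remainder and the pieces, using item 2 of Lemma 4. The total belongs to $\mathcal D(c\ell^3\Lambda'\|W\|_*^2,\,c\ell^3\Lambda'\|W\|^2)$. The number of slots is at most $1+c\ell(c_1\ell)^{j-2}$. Choosing $c_1$ large enough completes the induction. ∎

### B.4 From Tensors to Itemsets

We now prove Lemma 2. The anchor $0$ represents the coordinates with $|V|\le1$ exactly. We treat the sizes $j=2,\dots,m$ independently. Their errors have mean zero, so their expected squared $P$-norms add.

Define $\pi:(\mathbb R^d)^{\otimes j}\to\mathbb R^{\mathcal S}$ as follows. If $|V|=j$, then $(\pi F)_V$ is the sum of the entries of $F$ over the $j!$ orderings of $V$. All other coordinates are zero.

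Let $W_n$ have the entry $(w_n)_V$ at the increasing ordering of each $V\in\mathcal S$ of size $j$, and zeros elsewhere. Then $\pi W_n$ is the size-$j$ part of $w_n$ and has the same norm as $W_n$. We estimate it by $\pi\hat W_n$, with $\hat W$ from Lemma 6.

**Variance.** Let $\Delta$ be the coordinate projection onto the tuples that order an itemset of size $j$ in $\mathcal S$. Then

$$
\pi^\top P\pi\preceq j!\,\Delta,\qquad\operatorname{tr}(\pi^\top P\pi)\le j!\,s .
$$

If $\Sigma$ is $t$-local and $t<s$, these two bounds give

$$
\operatorname{tr}(\pi^\top P\pi\,\Sigma)\le j!\min\Big(s,\ j!\max_{1\le|J|\le t}|\mathcal S[J]|\Big)\le(j!)^2\,t\,\rho_{\mathcal S}(s).
$$

If $t\ge s$, the final bound follows from the trace bound alone. By Lemma 6 and the definition of $\mathcal D$,

$$
\mathbb E\sum_n\|\pi\hat W_n-\pi W_n\|_P^2\le(j!)^2\rho_{\mathcal S}(s)\,\Lambda_j\|W\|^2 .
$$

Summing over $j$ gives the stated value of $\Lambda$.

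**Anchors.** It remains to place the image of each slot in a sum of at most $c$ tangent spaces. Since $\pi$ is invariant under permutations of the modes, we may assume that the last mode is free.

Let $\phi_j$ be the size-$j$ part of $\phi$, and let $D$ denote the derivative. We have

$$
D\phi(aq)v=\sum_{i=1}^ma^{i-1}D\phi_i(q)v .
$$

Interpolation at $a=1,\dots,m$ shows that $D\phi_j(q)v\in\sum_{a=1}^m\mathcal T(aq)$ for all $v$.

Next, average over uniform signs $\eta_1,\dots,\eta_{j-1}$. Only the terms that use each $p_i$ exactly once survive, so

$$
\pi(p_1\otimes\dots\otimes p_{j-1}\otimes v)=\mathbb E_\eta\Big[\eta_1\cdots\eta_{j-1}\,D\phi_j\Big(\sum_i\eta_ip_i\Big)v\Big].
$$

Hence $m2^{j-1}$ anchors suffice for each slot, which gives the stated value of $R$. ∎

**Running time.** The recursion has depth at most $m$ and branching at most $c\ell$. Each call uses singular value decompositions and tensor operations on arrays with at most $Nd^m$ entries. In Algorithm 1, $N\le|\mathcal S|\le(d+1)^m$, and $\rho_{\mathcal S}(s)\le s$.

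The density need not be computed. One may try $\Lambda=1,2,4,\dots$, up to the bound obtained from $\rho_{\mathcal S}(s)\le s$, as follows. For each value, run all rounds with at most $\lceil\log 2T\rceil$ trials per round, and stop at the first value for which every round passes. The output always matches the kernel, and it has the stated size with probability at least $1/2$.

To have the size bound in every outcome, use instead a value of $\Lambda$ computed from the current list. The recursion in Lemma 6 takes finitely many values, and the test in step 3 is passed by every sample whose empirical error is small enough. Thus any known upper bound on $\rho_{\mathcal S}(s)$ may be supplied to Algorithm 1, and the output then always obeys the size bound with that value in place of $\rho_{\mathcal S}(s)$. The algorithmic claim in Theorem 1 is to be read in this sense: the size bound is certain when the density is supplied, and holds with probability at least $1/2$ when it is not. Keeping the smallest output of independent runs makes the failure probability exponentially small. The bound on $k_{\rm tan}$ is unconditional.

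## Appendix C: Proofs for Sections 4 and 5

**Proof of Theorem 2.** Put $\rho=\rho(\mu,\lambda)$. By Lemma 1, it suffices to give a $(\log s+2,\,2m\rho)$-sampler for $P=\operatorname{diag}(\tau_V)$.

Let $J_0=[d]$, and define

$$
\deg_i(j)=\sum_{V\in\mathcal S[J_i]:\,j\in V}\tau_V,\qquad J_{i+1}=\{j\in J_i:\deg_i(j)>2m\rho\}.
$$

The degrees at level $i$ sum to at most $m\min(\rho|J_i|,s)$. Hence $|J_1|\le s/2$ and $|J_{i+1}|\le|J_i|/2$, so at most $\log s+1$ levels are nonempty.

For each nonempty level, independently draw an anchor $p_i$ with uniform signs on $J_i$ and zeros elsewhere. Add the anchor $0$, which represents the empty itemset exactly if it is present.

For nonempty $V\in\mathcal S$, let $i(V)$ be the last level with $V\subseteq J_{i(V)}$. Choose an item $o(V)\in V\setminus J_{i(V)+1}$. For each input $w$, estimate its nonempty coordinates by

$$
\hat w=\sum_{V\ne\emptyset}w_V\,p_{i(V)}^V\,(p_{i(V)})_{o(V)}\,\partial_{o(V)}\phi(p_{i(V)}).
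$$

Its coordinate at a nonempty $V'\in\mathcal S$ is

$$
\hat w_{V'}=\sum_{V\ne\emptyset}w_V\,\mathbf 1\big[o(V)\in V'\subseteq J_{i(V)}\big]\,p_{i(V)}^{V\triangle V'} .
$$

The term $V=V'$ equals $w_{V'}$. The sign products in the other nonzero terms have mean zero and are orthonormal. Therefore $\hat w$ is unbiased, and

$$
\sum_{V'}\tau_{V'}\operatorname{Var}(\hat w_{V'})\le\sum_{V\neq\emptyset}w_V^2\deg_{i(V)}(o(V))\le2m\rho\|w\|^2 .\qquad∎
$$

**Proof of Lemma 3.** We use the following form of Warren's theorem (Warren 1968; Alon 1995). If $n\ge N$, then $n$ real polynomials of degree at most $q$ in $N$ variables have at most $(8eqn/N)^N$ sign patterns in $\{-1,0,1\}^n$.

Let $\mathcal U$ be the set of itemsets in the lemma, and assume $n=|\mathcal U|\ge1$. Put $k=k_{\rm FM}(\mu,\lambda)$. Let $w$ have arbitrary signs on $\mathcal U$ and zeros elsewhere.

Some FM $f_g$ of rank $k$ has squared error below $2\lambda n$. Since $C$ is diagonal, $\sum_{V\in\mathcal U}(w_V-g_V)^2<n/8$. Thus the signs of $g$ and $w$ differ on fewer than $n/8$ coordinates of $\mathcal U$.

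One sign pattern is this close to at most $\sum_{i\le n/8}\binom ni\le2^{0.55n}$ choices of $w$. So FMs of rank $k$ have at least $2^{0.45n}$ sign patterns on $\mathcal U$.

For $V\in\mathcal U$, the coordinates $g_V=\sum_l\alpha_lp_l^V$ are polynomials of degree at most $m+1$ in $N=k(|J|+1)$ variables. Either $n<N$, or the ratio $y=n/N$ satisfies $2^{0.45y}\le8e(m+1)y$. In both cases, $n=O(N\log m)$. ∎

**Proof of Theorem 3.** The last two inequalities follow from Proposition 1 and Theorem 1. The first is trivial if $\rho_{\mathcal S}(s)\le2^m$: take the point mass at zero and use $k_{\rm FM}\ge1$.

Otherwise, let $J$ attain the maximum in (2), and put $n_0=\min(s,|\mathcal S[J]|)>2^m$. Choose $\mathcal U\subseteq\mathcal S[J]$ of size $\lfloor n_0/2^m\rfloor\ge n_0/2^{m+1}$.

To draw $x$, choose $V\in\mathcal U$ uniformly, put independent uniform signs on $V$, and put zeros elsewhere. The matrix $C$ is diagonal with at most $2^m|\mathcal U|\le s$ nonzero entries, so $s_\lambda\le s$ for all $\lambda$. Also, $\mu_V\ge1/|\mathcal U|$ for $V\in\mathcal U$. With $\lambda=1/(16|\mathcal U|)$, Lemma 3 gives

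$$
k_{\rm FM}(\mu,\lambda)=\Omega\Big(\frac{|\mathcal U|}{|J|\log m}\Big)\ge\frac{\rho_{\mathcal S}(s)}{c_m}.\qquad∎
$$

Taking $J=[d]$ in this construction gives at least $\lfloor\min(s,|\mathcal S|)/2^m\rfloor$ eigenvalues above $\lambda$. This proves the remark after Theorem 3.

**Proof of Corollary 2.** For each $V$,

$$
\tau_V\le\min(1,\mu_V/\lambda)\le\sum_{i\ge0}2^{-i}\,\mathbf 1[\mu_V\ge2^{-i}\lambda].
$$

Sum over $\mathcal S[J]$ and apply Lemma 3 to each term. This gives

$$
\rho(\mu,\lambda)=O(\log m)\sum_{i\ge0}2^{-i}k_{\rm FM}(\mu,2^{-i-4}\lambda).
$$

Shift the index and apply Theorem 2. ∎

**Proof of Proposition 2.** Identify coefficient vectors with $n\times n$ matrices. For $a,b\in[n]$, let $\mu^{ab}$ give the input $(e_i,e_j)$ probability

$$
\lambda\big(16\cdot\mathbf 1[i=a,j=b]+\mathbf 1[i=a]+\mathbf 1[j=b]+1/n\big),
$$

where $\lambda$ normalizes the total to one. Then $C$ is diagonal and $s_\lambda\le3n+1$. The leverage scores within $t\le2n$ items sum to at most $1+t+t^2/(4n)\le3t$.

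Fix anchors $(p_l,q_l)$. Let $\Pi$ and $\Pi'$ project onto the spans of the $p_l$ and the $q_l$, respectively. Every matrix $G$ in the sum of the tangent spaces satisfies $(I-\Pi)G(I-\Pi')=0$.

Put $\delta=4k/n$. For at least $9/16$ of the pairs $(a,b)$, both $\Pi_{aa}=\|\Pi e_a\|^2$ and $\Pi'_{bb}=\|\Pi'e_b\|^2$ are at most $\delta$. Suppose the anchors match the kernel at $(\mu^{ab},\lambda)$ for such a pair.

Then some $G=e_ae_b^\top+E$ in the sum of the tangent spaces has $\|E\|_C^2\le\lambda$. This implies $|E_{ab}|\le1/4$ and $\|E\|_F\le\sqrt n$, and row $a$ and column $b$ of $E$ have norm at most one. The $(a,b)$ entry of $(I-\Pi)G(I-\Pi')=0$ now gives

$$
(1-\delta)^2\le\tfrac14+2\sqrt\delta+\delta\sqrt n .
$$

This is false when $1\le k\le\sqrt n/100$. Averaging over the random anchors gives a pair $(a,b)$ with failure probability at least $9/16$. ∎

**Proof of Proposition 3.** Put $\delta=1/n$. On inputs $(x,x')\in\mathbb R^n\times\mathbb R^n$, use the features $\sqrt{c_{ij}}\,x_ix_j'$, with $c_{ii}=\delta$ and $c_{ij}=1$ for $i\ne j$.

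Give the input $(e_i,e_j)$ probability $a$ if $i=j$ and $a\delta^2$ otherwise, where $a$ normalizes the total. With $\lambda=a\delta/2$, we have $s_\lambda\le\operatorname{tr}C/\lambda\le4n$.

The target $\delta\sum_ix_ix_i'$ has squared kernel norm $n\delta$. An expansion with $k$ terms equals $\sum_{i,j}c_{ij}G_{ij}x_ix'_j$ for some $G$ of rank at most $k$. Its squared error is

$$
a\delta^2\|G-I\|_F^2\ge a\delta^2(n-k).
$$

Matching requires the infimum of this error to be at most $\lambda n\delta=a\delta^2n/2$. Hence $k\ge n/2$. ∎
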